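# STABLE EXTRAPOLATION OF LINEAR ITERATIONS IN ONE PASS: CESÀRO MEANS AND MINIMAL STORAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the storage needed by acceleration methods that only observe a vector sequence. The sequence is assumed to obey a linear iteration up to perturbations of norm $\varepsilon\le 1$, with steps of norm at most 1. An extrapolation $\sum\gamma_ix_i$ is judged by its computed residual plus $\varepsilon\sum|\gamma_i|$. A method is proposed that combines a few Cesàro means of the sequence. For every power-bounded iteration in a normed space, it is within a constant factor of the best extrapolation of order $k$ after $d$ additional steps, and it stores $O((1+k/d)\log(2(k+d)/\varepsilon))$ vectors. A stability analysis is given. For contractions of Euclidean $\mathbb R^N$, with $N\ge k^2$, $1\le d\le k-2$, $\varepsilon$ below a fixed negative power of $k$, and a loss of a factor $9k$ allowed, the least number of bits needed for this task in one pass is shown to be, up to absolute constants,

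$$N\log(1/\varepsilon)\,\min\Big\{k-d,\ \frac{\log(1/\varepsilon)}{\log(k/(k-d))}\Big\}.$$

The lower bound covers all nonlinear and randomized methods. The Cesàro method attains it when $d\le k/2$.

**1. Introduction.** Sidi, Ford, and Smith [17] derived several vector accelerators from a common framework. Among them are the minimal polynomial extrapolation (MPE) [3], the reduced rank extrapolation (RRE) [8], [13], and the topological epsilon algorithm (TEA); see [11] for a recent survey. These methods share three features:

(1) They approximate the limit of $x_0,x_1,\dots$ by $s_{n,k}=\sum_{i=0}^k\gamma_ix_{n+i}$, where $\sum\gamma_i=1$.

(2) They use the sequence alone and never intervene in the process that produces it.

(3) Their sensitivity to errors in the $x_i$ is measured by $\sum|\gamma_i|$.

The problem raised in [17] is to retain the efficiency of MPE and RRE at a lower cost in memory and time. The modified MPE (MMPE) introduced there computes the $\gamma_i$ from $k$ linear functionals instead of a large least-squares problem. Sketched GMRES and sketched Anderson acceleration [14], [2] develop the same idea with random functionals. This makes the weights cheap. However, the $k+1$ vectors must still be at hand when the weights become known, so they are either kept or generated a second time. Solvers with short recurrences, such as IDR($s$) [18], trade storage against additional steps, but they give up feature (2).

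In the present work we determine how much storage is necessary when (2) is retained. Two parameters decide the answer: the accuracy $\varepsilon$ of the terms, and the *delay* $d$, which is the number of additional terms a method may read. If the iteration is power bounded and $d$ is any fixed fraction of $k$, then $O(\log(k/\varepsilon))$ vectors match every extrapolation of order $k$ up to a constant factor. No other assumption on the spectrum is needed. The comparison charges each extrapolation $\varepsilon\sum|\gamma_i|$, in accordance with (3). It is not a comparison with RRE in exact arithmetic, and our lower bound shows that the saving disappears as $\varepsilon\to0$ with $d\le k/2$ fixed.

The perturbation model and the use of a penalty on the weights are taken from Scieur, d'Aspremont, and Bach [16], and the $l_1$ form from Barré, Taylor, and d'Aspremont [1]. Both of their methods keep all the iterates that they combine. Compression of a history by fixed filters is known in other settings. Hazan, Singh, and Zhang [10] use it to predict symmetric linear systems, Gu et al. [9] project a signal on polynomials online, and Karras et al. [12] reconstruct moving averages from averages with power weights. Vernimmen et al. [19] express by matrix ranks the memory of methods with prescribed coefficients. We know of no earlier one-pass guarantee against extrapolation of unrestricted order, and of no lower bound on the storage that it requires.

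In § 2 we fix the standard of comparison and introduce the Cesàro extrapolation (CE). Its convergence is analyzed in § 3, and its implementation and stability in § 4. In § 5 we prove matching upper and lower bounds on storage for Euclidean contractions. Two examples are worked out in § 6.

**2. Development of the method.** Let $B$ be a real normed space and $A$ a bounded linear operator on it. We consider sequences satisfying

$$x_{i+1}=Ax_i+b+\xi_i,\qquad \|\xi_i\|\le\varepsilon,\qquad i=0,1,\dots,\tag{2.1}$$

with $\varepsilon>0$. The accelerator knows $\varepsilon$, but not $A$, $b$, or the $\xi_i$. The $\xi_i$ may be rounding errors, or the remainders left by linearizing a nonlinear iteration. We put $u_i=x_{i+1}-x_i$, and we call $r(y)=Ay+b-y$ the residual of $y$. Logarithms are natural.

**2.1. The accuracy attainable by extrapolation.** For a finite scalar sequence $\gamma$, extended by zeros, let $|\gamma|_p$ be its $l_p$ norm, and let

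$$x(\gamma)=\sum\gamma_ix_i,\qquad u(\gamma)=\sum\gamma_iu_i,\qquad J(\gamma)=\|u(\gamma)\|+\varepsilon|\gamma|_1 .$$

Note that $J$ is a norm. We say that $\gamma$ is a *weight of order $k$* if it vanishes outside $\{0,\dots,k\}$ and $\sum\gamma_i=1$. For a weight, $r(x(\gamma))=u(\gamma)-\sum\gamma_i\xi_i$, and therefore

$$\|r(x(\gamma))\|\le J(\gamma)\le\|r(x(\gamma))\|+2\varepsilon|\gamma|_1 .\tag{2.2}$$

Our standard of comparison is

$$R_k=\min\{J(\gamma):\gamma\text{ a weight of order }k\}.\tag{2.3}$$

In the Euclidean norm, (2.3) without the penalty is RRE applied to $x_0,\dots,x_{k+1}$.

If $I-A$ is invertible and $s$ is the fixed point, the minimizer in (2.3) has error at most $\|(I-A)^{-1}\|R_k$. A symmetry argument, of the kind used by Nemirovsky [15], shows that an error much smaller than $R_k$ cannot be guaranteed by any method.

THEOREM 2.1. *Let $B$ be Euclidean $\mathbb R^N$ with $N\ge k+2$, let $\|A\|\le1$, and let $I-A$ be invertible. Then $x_0,\dots,x_k$ also satisfy* (2.1), *with $5\varepsilon$ in place of $\varepsilon$, for a pair $A',b'$ such that $A'$ is orthogonally similar to $A$ and the fixed points satisfy $\|s'-s\|\ge R_k$.*

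*Proof.* Let $E$ be the minimum of $\|x(\gamma)-s\|+\varepsilon|\gamma|_1$ over weights of order $k$. By (2.2), $R_k\le2E$. Give $B\oplus\mathbb R^{k+1}$ the norm $\|v\|+\varepsilon|\gamma|_1$. On the subspace of pairs $(\sum\gamma_i(x_i-s),\gamma)$, the functional $E\sum\gamma_i$ has norm 1. Extending it by the Hahn–Banach theorem, we obtain $\varphi\in B$ with $\|\varphi\|\le1$ and

$$|(\varphi,x_i-s)-E|\le\varepsilon,\qquad 0\le i\le k .$$

By changing the component of $\varphi$ orthogonal to all the $x_i-s$, we may take $\|\varphi\|=1$. Reflection in the hyperplane $(\varphi,x-s)=E$ moves each $x_i$ by at most $2\varepsilon$, and it moves $s$ by $2E$. Conjugating $x\mapsto Ax+b$ by this reflection gives $A',b'$, with perturbations of norm at most $2\varepsilon+\varepsilon+2\varepsilon\|A\|$. □

**2.2. Derivation of the Cesàro extrapolation.** A method that does not keep the $x_i$ has to combine them before it knows which weights it will need. We therefore restrict the weights to a small space chosen in advance. Let

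$$R_{L,m}=\min\Big\{J(\omega):\ \omega_i=P(i)\ (0\le i\le L),\ \ \deg P\le m,\ \ \sum_{i=0}^L\omega_i=1\Big\},\tag{2.4}$$

where $P$ is a polynomial and $\omega_i=0$ for all other $i$. The CE approximation is $\sigma_{L,m}=x(\omega)$, for any minimizer $\omega$.

The Cesàro mean $(C,j)$ of $x_0,\dots,x_L$ has the weights $\binom{L-i+j-1}{j-1}/\binom{L+j}{j}$, which form a polynomial in $i$ of degree exactly $j-1$. Thus $\sigma_{L,m}$ is the best affine combination, in the sense of $J$, of the means $(C,1),\dots,(C,m+1)$. Like RRE, it is nonlinear in the sequence.

**3. Convergence analysis of CE.** Throughout this section $k\ge0$, $d\ge1$, and

$$L=k+d,\qquad K=\max_{0\le t\le d}\|A^t\|,\qquad U\ge\max\{\varepsilon,\|u_0\|,\dots,\|u_L\|\}.$$

A good weight need not resemble a polynomial. We shall see, however, that it remains good when averaged over its shifts, and that a suitable average is very nearly a polynomial. For $t\ge0$ and $n\ge1$ define

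$$\gamma^{t,n}_i=\frac1n\sum_{l=t}^{t+n-1}\gamma_{i-l}.$$

LEMMA 3.1. *If $\gamma$ is a weight of order $k$ and $t+n\le d+1$, then $\gamma^{t,n}$ is a weight of order $L$, and*

$$J(\gamma^{t,n})\le K(3+2t/n)\,J(\gamma).\tag{3.1}$$

*Proof.* Let $y_t=\sum_j\gamma_jx_{j+t}$ and $\zeta_t=\sum_j\gamma_j\xi_{j+t}$. Then $y_{t+1}=Ay_t+b+\zeta_t$, so that

$$y_t-y_0=\sum_{l=0}^{t-1}A^lr(y_0)+\sum_{l=0}^{t-1}A^{t-1-l}\zeta_l .$$

Both $\|r(y_0)\|$ and $\|\zeta_l\|$ are at most $J(\gamma)$. Subtracting the identities for $t+n$ and $t$ gives $\|y_{t+n}-y_t\|\le K(2n+2t)J(\gamma)$. Now $u(\gamma^{t,n})=(y_{t+n}-y_t)/n$, while $\varepsilon|\gamma^{t,n}|_1\le J(\gamma)$ and $K\ge1$. □

LEMMA 3.2. *Let $\omega^\circ$ be a weight of order $L$, and let $\omega'$ be a sequence on $\{0,\dots,L\}$ with $|\omega'-\omega^\circ|_1\le R_k/(20U)$. Then $\omega=\omega'/\sum\omega'_i$ is a weight, and*

$$J(\omega)\le\tfrac19\big(10J(\omega^\circ)+R_k\big).\tag{3.2}$$

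*Proof.* We have $R_k\le\|u_0\|+\varepsilon\le2U$, whence $\sum\omega'_i\ge9/10$. Also $J(\omega'-\omega^\circ)\le2U|\omega'-\omega^\circ|_1\le R_k/10$. □

We now come to the first of our two main results.

THEOREM 3.3. *Let the sequence satisfy* (2.1), *and let*

$$m\ge1+\frac{4L}{d}\log\frac{40(L+1)U}{\varepsilon}.\tag{3.3}$$

*Then*

$$\|r(\sigma_{L,m})\|\le R_{L,m}\le6K\,R_k .\tag{3.4}$$

*Proof.* The first inequality is (2.2). If $m\ge L$, every weight of order $L$ is admissible in (2.4), and the second is trivial. Assume $m<L$, so that $L>18$ by (3.3). Put

$$c=\lfloor d/4\rfloor,\qquad w=c+1,\qquad n=d+1-2c,\qquad \mu=\lfloor m/2\rfloor .$$

Then $d/4<w<L$ and $n\ge d/2+1>2c$. With $T_\mu$ the Chebyshev polynomial, we use a window in the manner of Dolph [6],

$$g(\tau)=T_\mu\Big(\frac{L^2+w^2-2\tau^2}{L^2-w^2}\Big).$$

Its degree is at most $m$. It satisfies $g\ge1$ for $|\tau|\le w$ and $|g|\le1$ for $w\le|\tau|\le L$. By (3.3),

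$$g(0)\ge\frac12\Big(\frac{L+w}{L-w}\Big)^{\mu}\ge\frac12e^{2\mu w/L}\ge\frac12e^{(m-1)d/(4L)}\ge\frac{20(L+1)U}{\varepsilon}.\tag{3.5}$$

Let $h(t)=g(t-c)/\sum_{\tau=-c}^cg(\tau)$. The numbers $h(0),\dots,h(2c)$ are positive and have sum 1.

Let $\gamma$ attain $R_k$, and set $\omega^\circ=\sum_{t=0}^{2c}h(t)\gamma^{t,n}$. By Lemma 3.1 and the convexity of $J$, this is a weight of order $L$ with

$$J(\omega^\circ)\le5KR_k .\tag{3.6}$$

The weight $\beta=\gamma^{0,n}$ vanishes outside $\{0,\dots,L-2c\}$. Define

$$\omega'_i=\sum_j\beta_j\,h(i-j),\qquad0\le i\le L .\tag{3.7}$$

This is a polynomial in $i$ of degree at most $m$. The terms of (3.7) with $0\le i-j\le2c$ add up to $\omega^\circ_i$. In each remaining term $w\le|i-j-c|\le L$, so that $|h(i-j)|\le1/g(0)$. Since $|\beta|_1\le|\gamma|_1\le R_k/\varepsilon$, (3.5) gives

$$|\omega'_i-\omega^\circ_i|\le\frac{R_k}{20(L+1)U},\qquad 0\le i\le L.\tag{3.8}$$

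Lemma 3.2 and (3.6) now provide a weight $\omega$, admissible in (2.4), with $J(\omega)\le\frac{51}9KR_k$. □

*Note.* In a Hilbert space one can replace $J$ in (2.4) by

$$J_2(\omega)=\big(\|u(\omega)\|^2+(L+1)\varepsilon^2|\omega|_2^2\big)^{1/2},$$

which gives a least-squares problem with at most $m$ free unknowns. We have $J\le\sqrt2J_2$. In the proof above $|\omega^\circ|_\infty\le|\gamma|_1/n$, hence $(L+1)|\omega^\circ|_2^2\le(2L/d)|\gamma|_1^2$. With (3.8) this yields $J_2(\omega)\le(6K+2\sqrt{L/d})R_k$. The residual of this variant is therefore at most $(9K+3\sqrt{L/d})R_k$.

Theorem 3.3 has the following consequences.

(1) By (2.2), every $y=x(\gamma)$ with $\gamma$ a weight of order $k$ satisfies

$$\|r(\sigma_{L,m})\|\le6K\Big(\|r(y)\|+2\varepsilon\sum|\gamma_i|\Big).$$

Thus CE competes simultaneously with all the approximations $s_{n,j}$, $n+j\le k$, of MPE, RRE, MMPE, and TEA, for every choice of the functionals.

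(2) Suppose that $\|A^t\|\le K$ and $\|u_t\|\le U$ for all $t$, and fix $\alpha\in(0,1)$. A single $m\ge1+(4/\alpha)\log(40U^2/\varepsilon^2)$ gives $R_{L,m}\le6KR_{\lfloor(1-\alpha)L\rfloor}$ for all $1\le L\le U/\varepsilon-1$. The storage is then proportional to the number of accurate digits. It does not depend on the number of eigenvalues to be eliminated.

(3) The operator may be defective or have continuous spectrum. For a divergent iteration (3.4) remains true, but $K$ may be large.

**4. Implementation and stability of CE.** Let $\Phi_L$ be the orthonormal factor in the thin QR factorization of the matrix $(i^j)$, $0\le i\le L$, $0\le j\le m+1$. Its $\min\{m+2,L+1\}$ columns span the polynomials of degree at most $m+1$ on $\{0,\dots,L\}$. Besides the latest term of the sequence, we store only the row of vectors

$$Y_L=[u_0,\dots,u_L]\,\Phi_L .$$

When a row is appended to a matrix, its QR factorization is updated by plane rotations. Hence $\Phi_{L+1}=\operatorname{diag}(\Phi_L,1)\,G_L$ and

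$$Y_{L+1}=[Y_L,u_{L+1}]\,G_L ,\tag{4.1}$$

where $G_L$ consists of the leading columns of a product of at most $m+2$ rotations. The rotations do not depend on the sequence. Each step costs $O(m)$ vector operations and involves no inner products, and the final value of $L$ need not be known in advance.

If $\omega$ is admissible in (2.4), its partial sums $\Omega_i=\omega_0+\dots+\omega_i$ form a polynomial of degree at most $m+1$. Summation by parts gives

$$u(\omega)=Y_L\Phi_L^T\omega,\qquad x(\omega)=x_{L+1}-Y_L\Phi_L^T\Omega .\tag{4.2}$$

So $\sigma_{L,m}$ can be obtained from the stored vectors whenever it is wanted.

THEOREM 4.1. *Suppose that each vector of $Y_t$, $0\le t\le L$, is altered when it is formed by an error of norm at most $\eta=\varepsilon/(10(L+1)^2)$. Let $\tilde\sigma$ be obtained from the resulting $\tilde Y_L$ by* (4.2) *and exact minimization in* (2.4). *Then*

$$\|r(\tilde\sigma)\|\le\tfrac{11}9\big(1+\tfrac1{10}\|I-A\|\big)R_{L,m}.\tag{4.3}$$

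*Proof.* Let $E_t$ be the row of errors made at step $t$, and let $v$ be a coefficient vector. By (4.1), the contribution of $E_t$ to $\tilde Y_Lv$ is $E_tv'$, where $v'$ is the image of $v$ under a product of submatrices of the $G_i$. Thus $|v'|_2\le|v|_2$ and $\|E_tv'\|\le\eta\sqrt{L+1}\,|v|_2$. Summing over $t$,

$$\|(\tilde Y_L-Y_L)v\|\le(L+1)^{3/2}\eta\,|v|_2 .$$

Since $|\omega|_2\le|\omega|_1$ and $|\Omega|_2\le\sqrt{L+1}\,|\omega|_1$, each vector in (4.2) is computed with error at most $\varepsilon|\omega|_1/10\le J(\omega)/10$. The computed objective therefore lies between $\frac9{10}J$ and $\frac{11}{10}J$, and its minimizer $\tilde\omega$ satisfies $J(\tilde\omega)\le\frac{11}9R_{L,m}$. Finally, $\|\tilde\sigma-x(\tilde\omega)\|\le J(\tilde\omega)/10$, and (4.3) follows from (2.2). □

**5. Minimal storage of one-pass accelerators.** In this section $B$ is Euclidean $\mathbb R^N$ and $L=k+d$. By a *problem* we mean $A$, $b$, and a sequence satisfying (2.1), with

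$$\|A\|\le1,\qquad\|x_0\|\le k,\qquad\|u_i\|\le1\quad(0\le i\le L).$$

A *one-pass accelerator with $S$ bits* reads $x_0,\dots,x_{L+1}$ in order and then returns a vector $y$. Between two terms it is in one of at most $2^S$ states. Its next state and its output are arbitrary measurable functions of the present state, the present term, the index, and a random seed. The seed is independent of the problem and is not counted as storage. The accelerator is *$M$-efficient* if, for every problem,

$$\|r(y)\|\le MR_k\quad\text{with probability at least }2/3 .$$

Nothing requires it to form linear combinations, or to store vectors at all. We write

$$D=\log(1/\varepsilon),\qquad a=k-d,\qquad\nu=\min\Big\{a,\ \frac D{\log(k/a)}\Big\}.$$

One vector takes about $ND$ bits at the working accuracy, so $\nu$ is to be read as a number of vectors.

THEOREM 5.1. *There are absolute constants $c_1,c_2>0$ with the following properties. Let $1\le d\le k-2$, $M\ge1$, and*

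$$\varepsilon\le(128Mk^3)^{-2}.\tag{5.1}$$

(a) *If $N\ge2k$, every $M$-efficient accelerator has $S\ge c_1ND\nu$. This holds even if it is only required to work when all $\xi_i=0$ and $\|A\|\le1-1/(4k)$.*

(b) *If $d\le2^{12}a$ and $M\ge9$, CE gives a deterministic $M$-efficient accelerator with $S\le c_2ND\nu$.*

(c) *If $d>2^{12}a$, $M\ge9k$, and $N\ge k^2$, there is a randomized $M$-efficient accelerator with $S\le c_2ND\nu$.*

Observe that $k\ge3$ and $D\ge6\log k$, so that $\nu\ge2$.

**5.1. The lower bound.** We construct many problems that have $x_0,\dots,x_k$ in common. They can be ordered so that each solution reveals something about these terms that is revealed neither by its own later terms nor by the preceding problems. Adding up such increments is a familiar device in lower bounds for data streams; compare [4].

LEMMA 5.2. *Under the hypotheses of* (a), *let $p,q$ be positive integers with*

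$$n:=qp+d+1\le k,\qquad\Big(\frac{2en}{qp}\Big)^q\le\varepsilon^{-1/4}.\tag{5.2}$$

*Then $S\ge NDq\lfloor k/n\rfloor/24$.*

*Proof.* Let $e_0,\dots,e_{k-1}$ be a uniformly random orthonormal system in $\mathbb R^N$, and let $\rho=1-1/(2k)$, so that $\rho^i\ge1/2$ for $i\le k$. For a polynomial $f=\sum f_iz^i$ of degree less than $k$, put

$$V(f)=\sum f_i\rho^ie_i .$$

The common terms are given by

$$u_i=V(z^i),\qquad x_i=-(u_i+\dots+u_{k-1})\quad(0\le i<k),\qquad x_k=0 .$$

Let $Z$ be the state of the accelerator after it has read $x_k$.

There is one problem for each pair $(l,j)$ with $0\le l<\lfloor k/n\rfloor$ and $0\le j<q$. Put $\theta=2^{-q}/(8k)$ and

$$f=z^{ln}\,\frac{(1-z^p)^{j+1}}{1-z},\qquad\chi=\theta(1-z)f .$$

Then $\chi(1)=0$, $|\chi|_1\le1/(8k)$, and $\deg(z^d\chi)<(l+1)n\le k$. Define

$$Au_i=u_{i+1}\quad(i\le k-2),\qquad Au_{k-1}=b=V(\chi),$$

and let $A$ vanish on the orthogonal complement of the $e_i$. Then $x_{i+1}=Ax_i+b$ for $i<k$, and we continue the sequence by this rule. The operator $A$ is $\rho$ times a truncated shift, plus an operator of rank one and norm at most $2|\chi|_1$. Hence $\|A\|\le1-1/(4k)$, and the bounds on $\|u_i\|$ and $\|x_0\|$ hold. The later differences and the fixed point are

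$$u_{k+i}=V(z^i\chi)\quad(0\le i\le d),\qquad s=\theta V(f).\tag{5.3}$$

The coefficients of $z^k-\chi$ form a weight $\gamma$ with $u(\gamma)=0$ and $|\gamma|_1\le2$, so that $R_k\le2\varepsilon$. Since $\|(I-A)^{-1}\|\le4k$, the output $y$ for this problem satisfies, with probability at least $2/3$,

$$\|y/\theta-V(f)\|\le\eta:=64\cdot2^qk^2M\varepsilon .\tag{5.4}$$

Next let $W=W_{l,j}$ be the space of polynomials $g_1+z^{ln}g_2$ with $\deg g_1<ln$, $\deg g_2<n$, and $g_2$ divisible by $(1-z)^{j+1}$. Let $\mathcal F$ be the $\sigma$-field generated by the seed and the restriction of $V$ to $W$. The polynomials $z^i\chi$, $0\le i\le d$, lie in $W$. By (5.3), $y$ is therefore determined by $Z$ and $\mathcal F$.

On the other hand, $f$ is not close to $W$. The functional $g\mapsto\sum_{i=0}^{n-1}\binom ijg_{ln+i}$ vanishes on $W$, takes the value $\pm p^{j+1}$ at $f$, and has $l_2$ norm at most $\sqrt n\,n^j/j!$. Let $v$ be the distance from $f$ to $W$ in the nonrandom norm $\|V(g)\|=(\sum\rho^{2i}g_i^2)^{1/2}$. Using $qp<n$, we find

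$$v\ge\frac{j!\,(p/n)^j}{2\sqrt k}\ge\frac{q!\,(p/n)^q}{2\sqrt k}\ge\frac1{2\sqrt k}\Big(\frac{qp}{en}\Big)^q .$$

By (5.1), (5.2), and (5.4),

$$\eta/v\le128Mk^{5/2}\Big(\frac{2en}{qp}\Big)^q\varepsilon\le\varepsilon^{1/4}.$$

The map $V$ is a uniformly random isometry for the norm just used. Given $\mathcal F$, the vector $V(f)$ is consequently uniform on a sphere of radius $v$ and dimension $N-\dim W-1\ge N/2$. Lemma A.1 of the appendix gives, with $H$ denoting entropy,

$$H(Z\mid\mathcal F)-H(Z\mid\mathcal F,V(f))\ge\frac{ND}{12}-\log2\ge\frac{ND}{24}.\tag{5.5}$$

Order the pairs by increasing $l$, and for equal $l$ by decreasing $j$. The space $W$ of each pair contains both the space $W$ and the polynomial $f$ of the preceding pair. The variable $Z$ is the same for all pairs. Since conditioning does not increase entropy, the left sides of (5.5) add up to at most $H(Z)\le S$. □

*Proof of Theorem* 5.1(a). Put

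$$\ell=\min\{a-1,d+1\},\qquad q=\min\Big\{a-1,\Big\lfloor\frac D{4\log(28k/a)}\Big\rfloor\Big\},\qquad p=\max\{1,\lfloor\ell/q\rfloor\}.$$

By (5.1), $\varepsilon^{-1/4}\ge14k\ge28k/a$. Hence $q\ge1$, and

$$q\ge\min\Big\{\frac a2,\frac D{8\log(28k/a)}\Big\}.$$

We have $\ell/2\le qp\le\max\{\ell,q\}\le a-1$, so that $n\le k$. Also $n/(qp)\le1+2(d+1)/\ell\le5k/a$. Since $10e<28$, (5.2) holds. It remains to bound $q\lfloor k/n\rfloor$ from below.

If $d\ge k/2$, then $\log(28k/a)\le6\log(k/a)$, and $q\ge\nu/48$.

If $d<k/2$, then $q\ge\min\{k/4,D/33\}$ and $n\le q+4d$. Therefore

$$q\lfloor k/n\rfloor\ge\frac{qk}{2(q+4d)}\ge\min\Big\{\frac k4,\frac{qk}{16d}\Big\}\ge\frac1{528}\min\Big\{k,\frac{kD}d\Big\}\ge\frac\nu{528},$$

where the last step uses $\log(k/a)\ge d/k$. □

**5.2. The upper bounds.** A ball of radius $R$ in $\mathbb R^N$ has an $\eta$-net with at most $(1+2R/\eta)^N$ points. A vector of norm $\varepsilon^{-O(1)}$ can thus be stored to accuracy $\varepsilon^{O(1)}$ in $O(ND)$ bits. By (5.1), fixed powers of $k$ are of size $\varepsilon^{-O(1)}$.

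*Proof of Theorem* 5.1(b). Apply CE with $U=1$ and the least $m$ allowed by (3.3), so that $m=O(kD/d)$. Round the latest term and the vectors of $Y_t$ to half the tolerance of Theorem 4.1. By (3.4) and (4.3), the residual is at most $\frac{11}9\cdot\frac{12}{10}\cdot6R_k<9R_k$. The number of stored vectors is $O(\min\{k,kD/d\})$. This is $O(\nu)$, because $k\le4097a$ and $\log(k/a)\le d/a\le4097d/k$. □

For longer delays we return to the idea behind MMPE. The weights are found from functionals, and they are then applied mostly to terms that have not yet arrived.

*Proof of Theorem* 5.1(c). Let the seed be a matrix $Q$ with $k'=16(k+2)$ rows, $N$ columns, and independent centered normal entries of variance $1/k'$. On a fixed subspace of dimension $k_0\le k'$, its singular values differ from 1 by at most $(\sqrt{k_0}+t)/\sqrt{k'}$, with probability at least $1-2e^{-t^2/2}$ [5, Thm. II.13]. Taking $t=2$, we have with probability greater than $2/3$

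$$\tfrac12\|v\|\le\|Qv\|\le\tfrac32\|v\|,\qquad v\in\operatorname{span}\{x_0,\dots,x_{k+1}\}.$$

Assume that this holds. We store $Qx_0,\dots,Qx_{k+1}$ to accuracy $\varepsilon/4$, which takes $O(k^2D)=O(ND)$ bits. Substituting their differences for the $u_i$ changes $J$ by a factor between $1/2$ and $3/2$. On reading $x_{k+1}$ we therefore obtain a weight $\gamma$ of order $k$ with $J(\gamma)\le3R_k$.

We claim that there is a subspace $X\subset\mathbb R^{k+1}$, of dimension $O(\nu)$ and independent of the problem, such that from $\gamma$ one can construct a weight $\omega$ of order $L$ with

$$(\omega_0,\dots,\omega_k)\in X,\qquad J(\omega)\le7kR_k .\tag{5.6}$$

This suffices. While reading $x_0,\dots,x_k$, we accumulate $\sum w_ix_i$ for each $w$ in an orthonormal basis of $X$. Once $\gamma$ is known, we combine these vectors into $\sum_{i\le k}\omega_ix_i$ and add the remaining terms as they come. Since $|\omega|_1\le14k/\varepsilon$, rounding each of these vectors to accuracy $\varepsilon^3$ at every step changes the output by at most $\varepsilon\le R_k$. The residual is then at most $7kR_k+2R_k\le9kR_k$.

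If $\nu=a$, take $\omega=\gamma^{d,1}$, and let $X$ consist of the vectors supported on $\{d,\dots,k\}$. Then $\dim X=a+1$, and (5.6) follows from (3.1).

Otherwise put $\tau_0=\lceil\sqrt{ad}\,\rceil\le2\sqrt{ad}\le d$. For a positive integer $j$ to be chosen, let

$$\psi(\tau)=\frac\tau{\tau_0}e^{1-\tau/\tau_0},\qquad h(t)=\psi(d-t)^j\Big/\sum_{\tau=0}^d\psi(\tau)^j .$$

The denominator is at least $\psi(\tau_0)^j=1$. For $-a\le\tau\le0$ we have $|\psi(\tau)|\le e^2\sqrt{a/d}$. For $\tau\ge d$, the inequality $xe^{1-x}\le2/x$ gives $|\psi(\tau)|\le4\sqrt{a/d}$. Both bounds are at most $(a/d)^{1/4}$, since $d>2^{12}a$. We can thus choose $j=O(D/\log(k/a))$ so that

$$|h(t)|\le\frac\varepsilon{60(L+1)}\qquad\text{for }t<0\text{ and for }d<t\le k .$$

Set $\omega^\circ=\sum_{t=0}^dh(t)\gamma^{t,1}$. By (3.1), $J(\omega^\circ)\le3(2k-1)R_k$. Let

$$\omega'_i=\sum_l\gamma_lh(i-l)\quad(0\le i\le k),\qquad\omega'_i=\omega^\circ_i\quad(k<i\le L).$$

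As $|\gamma|_1\le3R_k/\varepsilon$, we have $|\omega'-\omega^\circ|_1\le R_k/20$. Lemma 3.2 gives a weight $\omega$, proportional to $\omega'$, with $J(\omega)\le7kR_k$. For $i\le k$, $\omega_i$ is $e^{ji/\tau_0}$ times a polynomial in $i$ of degree at most $j$. Such sequences form the required space $X$. □

Under the hypotheses of Theorem 5.1, three regimes can be distinguished.

(1) If $d\le\min\{D,k/2\}$, the equivalent of a fixed fraction of the $k$ vectors must be kept. No way of computing the weights, by functionals or otherwise, avoids this.

(2) If $D\le d\le k/2$, the least number of vectors is of order $kD/d$, and CE attains it. Allowing the residual to grow by a factor as large as $\varepsilon^{-1/2}/(128k^3)$ saves only a constant factor in storage.

(3) As $d$ approaches $k$, the requirement falls to a bounded number of vectors. About $2k$ terms are then read, which is the number that TEA uses for order $k$.

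**6. Examples.** The constants above have not been optimized, and we report no computations. The following two examples are analytic.

*Example* 1. Let $A$ be $2^{-1/k}$ times the cyclic shift of $\mathbb R^k$, let $u_0$ be a coordinate vector, and let $\xi_i=0$ and $\varepsilon\le1$. Since $2u_k-u_0=0$, we have $R_k\le3\varepsilon$. With $d=\lceil k/2\rceil$, CE reaches a residual of at most $18\varepsilon$ while storing $O(\log(2k/\varepsilon))$ vectors. On the other hand, any $k$ consecutive vectors among $u_0,\dots,u_{2k}$ are orthogonal and have norm at least $1/4$. Every $s_{n,j}$ with $j<k$ and $n+j\le2k$ therefore has residual at least $1/(4\sqrt k)$, however its weights are chosen.

*Example* 2. Let $A$ be a normal matrix with eigenvalues $\lambda_1,\dots,\lambda_j\in(0,1)$, all its other eigenvalues having modulus at most $\mu<\min\lambda_i$. For $p\ge1$ put

$$\Gamma_p=\prod_{i=1}^j\frac{1+\lambda_i^p}{1-\lambda_i^p}.$$

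Under the hypotheses of [17, Thm. 4.1], formula (4.11) there shows that $\sum|\gamma_i|\to\Gamma_1$ for MMPE of order $j$ as $n\to\infty$. This limit is large when the $\lambda_i$ are close to 1.

From $r(x_{i+1})=Ar(x_i)+(A-I)\xi_i$ we get $\|u_i-A^ir(x_0)\|\le(2i+1)\varepsilon$. Taking as weight the coefficients of $z^n\prod_i(z^p-\lambda_i^p)/(1-\lambda_i^p)$, we conclude from Theorem 3.3 that

$$\|r(\sigma_{L,m})\|\le6\min_{n+jp\le k}\Gamma_p\big(\mu^n\|r(x_0)\|+(2k+2)\varepsilon\big).$$

As long as the $p(1-\lambda_i)$ are small, $\Gamma_p$ is approximately $\Gamma_1/p^j$. Thus CE obtains the benefit of the best spacing $p$ and the best starting index $n$ without being given $j$, $p$, or $n$.

**Appendix.** The following is a version of Fano's inequality for continuous parameters; compare [7].

LEMMA A.1. *Let $\mathcal F$ be a $\sigma$-field and $Z$ a random variable with finitely many values. Let $X$ be a random vector that, given $\mathcal F$, is uniform on a sphere of radius $v$ and dimension $n\ge1$ in $\mathbb R^N$. Suppose that $\hat X$ is determined by $Z$ and $\mathcal F$, and that $\|\hat X-X\|\le\eta$ with probability at least $2/3$, where $0<\eta<v$. Then*

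$$H(Z\mid\mathcal F)-H(Z\mid\mathcal F,X)\ge\tfrac23\,n\log(v/\eta)-\log2 .\tag{A.1}$$

*Proof.* The intersection of the sphere with a ball of radius $\eta$ lies in a cap of angular radius $\alpha=\arcsin(\eta/v)$. The substitution $\sin t=y\sin\alpha$ gives

$$\int_0^\alpha\sin^{n-1}t\,dt=\sin^n\alpha\int_0^1\frac{y^{n-1}\,dy}{\sqrt{1-y^2\sin^2\alpha}}\le\sin^n\alpha\int_0^{\pi/2}\sin^{n-1}t\,dt .$$

The cap therefore has normalized measure at most $(\eta/v)^n$.

The left side of (A.1) is the relative entropy of the true joint law with respect to the law that has the same conditional marginals but makes $Z$ and $X$ independent given $\mathcal F$. The event $\|\hat X-X\|\le\eta$ has probability $P\ge2/3$ under the first law and $P'\le(\eta/v)^n$ under the second. Relative entropy does not increase on passing to the indicator of this event. Hence it is at least

$$P\log\frac P{P'}+(1-P)\log\frac{1-P}{1-P'}\ge P\log\frac1{P'}-\log2 ,$$

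which proves (A.1). □
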